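# The Optimal Stopping Boundary for Simulation Selection with Any Number of Alternatives

Claude

*Autonomous unpublished manuscript*

Chick and Gans (2009) solve the diffusion version of the simulation selection problem for $k=1$ simulated alternative. They show that its stopping boundary is that of a Gittins index, and so obtain the expansion of the boundary for large posterior variance. We extend this expansion to every $k$ and to discrete replications, and we sharpen it even when $k=1$. We also answer their open question about Gittins indices: for $k\ge2$, no index rule is optimal.

Section A defines the problem and reviews earlier work. Section B states the results: closed-form tests for stopping and for continuing, the expansion of the boundary, and the nonexistence of an index.

Section C contains the proofs. Section D discusses extensions and the cases that remain open.

## Section A: Background: Simulation Selection and Bandit Boundaries

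This section sets up the problem in standardized units and describes what is known about its stopping boundary.

### A.1. The Standardized Problem

Alternatives $i=1,\dots,k$ have independent unknown means $\theta_i\sim \mathrm{Normal}(w_i,s_i)$, with $s_i>0$. Alternative $0$ has a known value $\theta_0=w_0\ge0$, and $s_0=0$. Sampling alternative $i$ reveals a Brownian motion with drift $\theta_i$ and variance $\sigma_i^2$ per unit time. The prior for $i$ is therefore worth $t_i=\sigma_i^2/s_i$ units of sampling time.

A policy consists of non-anticipative sampling rates $\alpha_i(t)\ge0$, with $\sum_i\alpha_i\le1$ and $\alpha_0=0$, and a stopping time $T$. The posteriors are independent $\mathrm{Normal}(W_i(t),S_i(t))$ distributions. The $W_i$ are orthogonal continuous martingales, and

$$\langle W_i\rangle=s_i-S_i,\qquad dS_i=-\alpha_iS_i^2\sigma_i^{-2}\,dt. \tag{1}$$

The optimal expected discounted reward is

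$$B^0(\mathbf w,\mathbf s)=\sup \mathrm E\Big[e^{-T}\max_{0\le i\le k}W_i(T)\Big],$$

with zero reward when $T=\infty$. For $h>0$, define $B^h\le B^0$ by restricting to *$h$-policies*. These sample one alternative in each period of length $h$, observe only the period's total output, and stop at a multiple of $h$. They may randomize.

The discrete-time problem of Chick and Gans has this form. Let each replication have variance $\sigma^2$, cost $c$ and discount factor $e^{-\delta}$. Let the prior for $i$ have mean $\mu_i$ and be worth $r_i$ replications, and let $\mu_0=0$. With $\bar c=c/(1-e^{-\delta})$, the discounted sampling cost is $\bar c(1-e^{-T})$, so it can be absorbed into the means. This gives

$$h=\delta,\qquad \sigma_i=1,\qquad s_i=\frac1{\delta r_i},\qquad w_i=\frac{\mu_i+\bar c}{\sigma\sqrt\delta}.$$

Their diffusion approximation is the case $h=0$.

### A.2. Earlier Results

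Take $k=1$, $h=0$, $\sigma_1=1$ and $w_0=0$. Chick and Gans (2009, Theorems 1, 2 and EC.1) show that stopping is optimal exactly when $w_1\ge b_1(s_1)$, and that $b_1$ is the bandit boundary of Brezzi and Lai (2002). Results of Bather (1983) and Chang and Lai (1987) then give $b_1(s)\sim s/\sqrt2$ as $s\to0$, and

$$b_1(s)^2/s=2\log s-\log\log s-\log16\pi+o(1)\qquad\text{as } s\to\infty. \tag{2}$$

Large $s$ means that the replications taken so far are few relative to the discount horizon $1/\delta$. Yao (2006) and Russo (2019) study the corresponding discrete-time bandit index.

For $k>1$, Chick and Gans show numerically that $b_1$ stops too early, so the index condition of Glazebrook (1979) appears to fail. They leave open whether some other index is optimal. Doval (2018) shows that index rules fail in a related model in which one inspection reveals an alternative's value.

Without discounting, Bather (1962) and Chernoff (1965) analyze the boundary for one unknown mean. Fudenberg et al. (2018) and Liang et al. (2022) treat two unknown means. Chick and Frazier (2012) solve the problem for one alternative and give heuristics for more; see Chick et al. (2026) for a recent account. Kiefer and Sacks (1963) give general sequential designs that are optimal to first order. Ke et al. (2016) allow several alternatives, in a model where sampling does not become less informative over time. We know of no earlier counterpart of (2) for $k\ge2$.

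## Section B: The Stopping Boundary with $k\ge1$ Alternatives

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Suppose that one alternative, the *leader* $*\in\{0,\dots,k\}$, has a strictly largest mean $w_*>0$. The others are *challengers*. Set $q_i=s_i^2/\sigma_i^2$ and $q_0=0$. For each challenger $j$, define

$$\nu_j=\sqrt{s_*+s_j},\qquad z_j=\frac{w_*-w_j}{\nu_j},\qquad \rho_j=\frac{\phi(z_j)}{2\nu_jw_*}.$$

### B.1. Closed-Form Tests for Stopping and Continuing

When $w_*>\nu_j$, define a slightly larger version of $\rho_j$ by

$$\bar\rho_j=\frac{(1+e_j)\,\rho_j}{2\Phi(z_j)-1},\qquad e_j=\frac{\nu_j}{w_*-\nu_j}\min\Big\{1,\ \frac{\nu_j}{2w_*}+\frac4{z_j}\Big\},$$

and set

$$R=\max\Big\{q_*\sum_{j\ne*}\bar\rho_j,\ \max_{j\ne*}q_j\bar\rho_j\Big\}.$$

**THEOREM 1.** *Let $k\ge1$ and $h\ge0$.*

*(a) If $w_*>\max_j\nu_j$ and $R\le1$, then $B^h=w_*$, so it is optimal to implement the leader at once. If $R<1$, this is the only optimal action.*

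*(b) There is a constant $C$, depending only on $\sigma_{\max}/\sigma_{\min}$, with the following property. Let $j$ be a challenger with $w_*>\nu_j$, let $i\in\{*,j\}$ have the larger $q_i$, and put $\eta=z_j^{-2}+z_j\sqrt{h/t_i}$. If $\eta\le1/C$ and*
$$q_i\rho_j\ge1+C(\eta+s_*/w_*^2),$$
*then $B^h>w_*$, so stopping is not optimal.*

In words, $R$ compares the rate at which sampling can create value with the interest forgone on $w_*$. Sampling the leader tests it against all challengers, which explains the sum. Sampling a challenger tests only that challenger.

Part (a) is not asymptotic, and it takes $O(k)$ operations to check. As $\eta$ and $\nu_j/w_*$ tend to zero, the two tests agree to within a factor of $k$. They agree exactly in the limit when one challenger dominates.

### B.2. Expansion of the Boundary

Fix a direction $\mathbf u=(u_0,\dots,u_k)$ with $u_0\ge0$ and a strictly largest coordinate $u_*>0$. Fix relative variances $v_1,\dots,v_k>0$ and $v_0=0$, and fix the $\sigma_i$. The boundary in this direction is

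$$b(s)=\inf\{b>0:\ B^h(b\mathbf u,s\mathbf v)=bu_*\}.$$

Put $g_i=v_i^2/\sigma_i^2$, $g_0=0$, $\lambda_j=\sqrt{v_*+v_j}$ and $\gamma=\min_{j\ne*}(u_*-u_j)/\lambda_j$. Let $J$ be the set of challengers that attain this minimum. Define

$$\overline K=\frac{\gamma}{u_*}\max\Big\{g_*\sum_{j\in J}\frac1{\lambda_j},\ \max_{j\in J}\frac{g_j}{\lambda_j}\Big\},\qquad 
\underline K=\frac{\gamma}{u_*}\max\Big\{\frac{g_*|J|^2}{\sum_{j\in J}\lambda_j},\ \max_{j\in J}\frac{g_j}{\lambda_j}\Big\},$$

$$\Lambda(s)=2\log s-\log\log s-\log16\pi+\frac{\log\log s}{2\log s}.$$

**THEOREM 2.** *Stopping at $(b\mathbf u,s\mathbf v)$ is optimal for $b>b(s)$ and is not optimal for $0<b<b(s)$. Let $s\to\infty$, with $h=h(s)\ge0$ and $hs\log s\to0$, and put $\varepsilon=1/\log s+\sqrt{hs\log s}$. Then*

$$2\log\underline K-O(\varepsilon)\ \le\ \frac{\gamma^2b(s)^2}{s}-\Lambda(s)\ \le\ 2\log\overline K+O(\varepsilon). \tag{3}$$

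*If $|J|=1$, or more generally if the challengers in $J$ have equal variances, then $\underline K=\overline K=K$ and*

$$\frac{\gamma^2b(s)^2}{s}=\Lambda(s)+2\log K+O(\varepsilon). \tag{4}$$

The condition $|J|=1$ holds for all directions outside finitely many hyperplanes. In the remaining directions, Kantorovich's inequality gives $\overline K/\underline K\le(1+\chi)^2/(4\chi)$, where $\chi=\max_J\lambda_j/\min_J\lambda_j$. If no member of $J$ has a larger variance than the leader, then $\chi\le\sqrt2$, and the two constants in (3) differ by less than $0.06$.

**Example 1.** In the setting of (2), $\gamma=K=1$. Hence $b_1(s)^2/s=\Lambda(s)+O(1/\log s)$, which adds a term and an error rate to (2). With discrete replications and a prior worth $r$ of them, the additional error is $O(\sqrt{\log s/r})$.

**Example 2.** Let $k\ge2$, $h=0$ and $v_i=\sigma_i=1$ for $i\ge1$. Let $u_1=1$ and let all other $u_j$ be $0$. Then $\gamma=1/\sqrt2$ and $K=(k-1)/2$, so

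$$b(s)^2=2s\Big[\Lambda(s)+2\log\frac{k-1}2+O(1/\log s)\Big].$$

Uncertain rivals thus raise the threshold by an asymptotic factor of $\sqrt2$, even when their means are no better than doing nothing.

### B.3. Nonexistence of an Optimal Index

An *index rule* gives each alternative an index and a local action, either simulate or implement. Both are arbitrary functions of that alternative's own state, and they may also depend on $k$, $h$ and $w_0$. The rule takes the local action of the alternative with the largest index, and it breaks ties in a fixed order. The class includes Gittins rules built from any stationary single-alternative stopping policies.

**THEOREM 3.** *Fix $k\ge2$, $w_0\ge0$ and $\sigma_i=1$. For $h=0$, and for all sufficiently small $h>0$, no index rule is optimal from every initial state.*

The expansion (2) therefore extends to every $k$, although the index representation from which it was obtained does not.

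## Section C: Mathematical Proofs

Let $Z$ be standard normal, $\bar\Phi=1-\Phi$ and $\Psi(z)=\mathrm E(Z-z)^+=\phi(z)-z\bar\Phi(z)$. For $z>0$ we use the standard bounds

$$\frac{z\phi(z)}{1+z^2}\le\bar\Phi(z)\le\frac{\phi(z)}z,\qquad \Psi(z)\le\frac{\phi(z)}{z^2}.$$

We also use the elementary inequality

$$y^+\le y+\frac{(y-w)^2}{4w}\qquad(w>0). \tag{5}$$

The first lemma bounds what any policy can gain from one challenger. The idea of comparing with an explicit solution of the heat equation comes from Bather (1962, 1983). The additional work here is to allow arbitrary allocation and a random opportunity cost.

**LEMMA 1.** *Let $j$ be a challenger with $w_*>\nu_j$. For every policy and every bounded stopping time $\tau$,*

$$\mathrm E\big(W_j(\tau)-W_*(\tau)\big)^+\le\bar\rho_j\,\mathrm E\int_0^\tau W_*^+\,(\alpha_*q_*+\alpha_jq_j)\,dt .$$

**Proof of Lemma 1.** Write $\nu=\nu_j$ and $z=z_j$, and evaluate $\phi,\Phi,\bar\Phi,\Psi$ at $z$. Define

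$$A=\nu-\frac{\sqrt{s_*S_*}+\sqrt{s_jS_j}}{\nu}.$$

This process starts at $0$, is nondecreasing and is at most $\nu$. The Cauchy–Schwarz inequality and (1) give

$$\sqrt{S_*+S_j}\ge\nu-A,\qquad dA\le\frac{\alpha_*q_*+\alpha_jq_j}{2\nu}\,dt. \tag{6}$$

From now on, evaluate all processes at $\tau$. Put $D=W_j-W_*$, $\Delta=D+z\nu$ and $X=w_*-W_*$. Then $\mathrm E\Delta=0$, and (1) and (6) give

$$\mathrm EX^2\le \mathrm E\Delta^2=\mathrm E[\nu^2-S_*-S_j]\le \mathrm E[2\nu A-A^2]. \tag{7}$$

In particular, $\mathrm E[XA]\le\frac12\mathrm E[X^2+A^2]\le\nu\,\mathrm EA$. Therefore

$$(w_*-\nu)\,\mathrm EA\le \mathrm E[W_*A]. \tag{8}$$

The prior mean of $(\theta_j-\theta_*)^+$ is $\nu\Psi$. Its posterior mean is $\mathrm E_Z(\sqrt{S_*+S_j}\,Z+D)^+$. Apply Jensen's inequality separately on $\{Z>z\}$ and on $\{|Z|\le z\}$, and use (6). The posterior mean is then at least

$$(H-A\phi)^++(2\Phi-1)D^+,\qquad\text{where } H=\nu\phi+D\bar\Phi=\nu\Psi+\Delta\bar\Phi .$$

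Take expectations and note that $\mathrm EH=\nu\Psi$. This gives

$$(2\Phi-1)\,\mathrm ED^+\le \mathrm E\min\{H,A\phi\}\le\phi\,\mathrm Em,\qquad m=\min\Big\{A,\ \frac{\nu}{z^2}+\frac{|\Delta|}{z}\Big\}. \tag{9}$$

We bound $\mathrm Em$ in two ways. First, $m\le A$, so (8) gives

$$w_*\,\mathrm Em\le\Big(1+\frac{\nu}{w_*-\nu}\Big)\mathrm E[W_*A].$$

Second, $0\le m\le(\sqrt{\nu A}+|\Delta|)/z$. By (7) and Cauchy–Schwarz, $\mathrm E[Xm]\le(2+\sqrt2)\,\nu\,\mathrm EA/z$. Also, by (5) and $A\le\nu$,

$$w_*m=W_*m+Xm\le W_*^+A+Xm\le W_*A+\frac{\nu X^2}{4w_*}+Xm.$$

Hence

$$w_*\,\mathrm Em\le \mathrm E[W_*A]+\nu\Big(\frac{\nu}{2w_*}+\frac4z\Big)\mathrm EA .$$

Combining the two bounds with (8), we obtain $w_*\mathrm Em\le(1+e_j)\mathrm E[W_*A]$.

Finally, $W_*$ is a square-integrable martingale and $A$ is bounded, continuous and nondecreasing. Integration by parts gives $\mathrm E[W_*A]=\mathrm E\int_0^\tau W_*\,dA\le\mathrm E\int_0^\tau W_*^+\,dA$. The lemma now follows from (6) and (9). □

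The second lemma constructs a policy that beats stopping. It screens one alternative against a straight line, as in the one-sided tests of Robbins and Siegmund (1970). It runs a long experiment only if the line is never hit.

**LEMMA 2.** *Let $J$ be a nonempty set of challengers with a common value $z_j=z$ and with $w_*>\nu_j$. Let $i\ge1$ satisfy either $i=*$ or $J=\{i\}$. Suppose that $L\ge1$ satisfies*

$$|J|\le L,\qquad \frac{\sigma_{\max}}{\sigma_{\min}}\le L,\qquad \nu_j^2\le Ls_i,\qquad \frac{s_*}{\nu_j\nu_l}\le1-\frac1L$$

*for all $j\in J$ and all $l\in J\setminus\{j\}$. Put $\eta=z^{-2}+z\sqrt{h/t_i}$. There is a constant $C=C(L)$ such that $B^h>w_*$ whenever $\eta\le1/C$ and*

$$\frac{q_i|J|^2\phi(z)}{2w_*\sum_{j\in J}\nu_j}\ge1+C(\eta+s_*/w_*^2). \tag{10}$$

**Proof of Lemma 2.** All implied constants depend only on $L$. We take $\eta$ small, so that $z$ is large and $h\le t_i$. Define

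$$\ell=\frac{\phi(z)}{z^2}\sum_{j\in J}\nu_j,\qquad \kappa=\frac{z|J|\sqrt{q_i}}{2\sum_{j\in J}\nu_j},\qquad \omega=\kappa\sqrt{t_i},\qquad x=\frac\eta\kappa .$$

The left side of (10) equals $2\kappa^2\ell/w_*$. Since $q_it_i=s_i\le\nu_j^2\le Ls_i$, we have $z/(2\sqrt L)\le\omega\le z/2$.

Let $n$ be $z^4t_i$, rounded up to a multiple of $h$ if $h>0$. Let $\mathcal I=(J\cup\{*\})\setminus\{0\}$ and $N=n|\mathcal I|$. Because $w_*>\nu_j\ge\sqrt{s_i}$, inequality (10) implies $t_i\le|J|\phi(z)/2$. Thus

$$N=O(z^4t_i)=O(z^{-2}). \tag{11}$$

*The policy.* Sample alternative $i$. Let $Y(t)$ be its cumulative output minus $w_it$, divided by $\sigma_i$, with the sign reversed if $i=*$. Then $Y(t)=\vartheta t+\xi(t)$, where $\vartheta\sim\mathrm{Normal}(0,1/t_i)$ and $\xi$ is an independent standard Brownian motion. Put

$$T_x=\inf\{t:\ Y(t)\le\kappa t-x\}.$$

If $T_x\le n$, stop at $T_x$, rounded up to a multiple of $h$ if $h>0$, and implement the leader. Otherwise, bring the sampling time of every member of $\mathcal I$ to $n$. Then stop at $T=N$ and implement the member of $J\cup\{*\}$ with the best posterior mean.

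When $h>0$, the decision maker fills in $Y$ between observations with independent Brownian bridges. This leaves the joint law of $(\theta,Y)$ unchanged, so the rule is a valid randomized $h$-policy.

Let $\hat W_l$ be the posterior mean of $l$ after $n$ units of sampling, with $\hat W_0=w_0$. Put $G_j=\hat W_j-\hat W_*$ and $G=\max_{j\in J}G_j$. The policy earns

$$\mathrm E[e^{-T}\theta_*]+e^{-N}\mathrm E[G^+;T_x>n]. \tag{12}$$

Given $Y(t)$, the path of $Y$ on $[0,t]$ is a Brownian bridge. The crossing formula for a bridge gives

$$\mathrm P(T_x>t\mid Y(t))=1-\exp\{-2x\,(Y(t)-\kappa t+x)^+/t\}. \tag{13}$$

*The gain.* After sampling, each member of $\mathcal I$ has posterior variance at most $L^2s_i/z^4$. So $G_j$ is normal with mean $-z\nu_j$ and a standard deviation in $[\nu_j(1-O(z^{-4})),\nu_j]$. Write $Z_j$ for its standardization. Then $G_j^+\le\nu_j(Z_j-z)^+$, and hence $\mathrm EG^+\le\ell$.

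Distinct $Z_j$ have correlation at most $1-1/(2L)$. Therefore

$$\mathrm P(G_j>0,\,G_l>0)\le \mathrm P(Z_j+Z_l>2z)=O(\phi(z)z^{-3}).$$

Bonferroni's inequality now gives

$$p=\mathrm P(G>0)\ge\frac{|J|\phi(z)}{z}\,(1-O(z^{-2})).$$

With the other posterior means held fixed, $G$ is an affine function of $Y(n)$ with slope $\sigma_i/(n+t_i)$. The variance of $Y(n)$ is $n(n+t_i)/t_i$. Gaussian integration by parts gives $\mathrm E[G^+Y(n)/n]=\sqrt{q_i}\,p$. Put $U=Y(n)/n-\kappa$. Since $\sqrt{q_i}\,|J|\phi(z)/z=2\kappa\ell$,

$$\mathrm E[G^+U]\ge\kappa\ell\,(1-O(z^{-2})).$$

Next, $Y(n)/n$ is centered, has variance at most $2/t_i$, and is jointly normal with $Z_j$. So its conditional second moment given $Z_j$ is at most $2(1+Z_j^2)/t_i$. Moreover, $\mathrm E[(Z-z)^+(1+Z^2)]=2\Psi(z)+\phi(z)\le3\phi(z)$. Thus

$$\mathrm E[G^+U^2]\le2\kappa^2\ell+12z^2\ell/t_i=O(\kappa^2\ell).$$

Given $Y(n)$, the event $\{T_x>n\}$ is independent of $G$. By (13), its conditional probability is at least $1-e^{-2xU^+}\ge2xU-2x^2U^2$. Since $x\kappa=\eta\ge z^{-2}$, we conclude that

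$$\mathrm E[G^+;T_x>n]\ge2\eta\ell\,(1-O(\eta)). \tag{14}$$

*The duration.* Let $T'=\min\{T_x,t_i\}$. Then $T\le T'+h+N\mathbf 1\{T_x>t_i\}$. The posterior mean of $\vartheta$ is the martingale $M(t)=Y(t)/(t+t_i)$, whose quadratic variation is $t/(t_i(t+t_i))$. Since $Y(T')\ge\kappa T'-x$, optional stopping gives

$$\mathrm E\frac{T'}{T'+t_i}\le\frac{x}{\kappa t_i},\qquad\text{and hence}\qquad \mathrm EM(T')^2\le\frac{x}{\kappa t_i^2}.$$

We also have $\kappa T'\le x+2t_i|M(T')|$. Therefore $\kappa^2\mathrm ET'^2\le2x^2+8x/\kappa\le10x/\kappa$. It follows that

$$\mathrm ET'\le t_i\,\mathrm E\frac{T'}{T'+t_i}+\frac{\mathrm ET'^2}{t_i}\le\frac x\kappa\Big(1+\frac{10}{\omega^2}\Big).$$

Because $x\le\kappa t_i/2$, formula (13) gives

$$\mathrm P(T_x>t_i)\le2x\,\mathrm E\Big(\frac{Y(t_i)}{t_i}-\frac\kappa2\Big)^+=2x\sqrt{2/t_i}\;\Psi(\omega/\sqrt8).$$

By (11) and $\omega\ge z/(2\sqrt L)$, we get $N\,\mathrm P(T_x>t_i)=(x/\kappa)\,O(z^{-2})$. Finally, $h\le\eta^2t_i/z^2\le\eta^2/(4\kappa^2)$. Adding the three terms,

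$$\mathrm ET\le\frac{\eta}{\kappa^2}\,(1+O(\eta)). \tag{15}$$

*The comparison.* We have $\mathrm E[e^{-T}\theta_*]\ge w_*-\mathrm E[T\theta_*^+]$. If $i\ne*$, then $T$ and $\theta_*$ are independent. If $i=*$, then for fixed $\xi$ the time $T$ is nondecreasing in $\vartheta$, while $\theta_*^+$ is nonincreasing in $\vartheta$. In both cases $\mathrm E[T\theta_*^+]\le \mathrm ET\cdot \mathrm E\theta_*^+$. By (5), $\mathrm E\theta_*^+\le w_*+s_*/(4w_*)$.

Using (11), (14) and (15), the reward (12) exceeds $w_*$ by at least

$$\frac{\eta w_*}{\kappa^2}\Big[\frac{2\kappa^2\ell}{w_*}(1-O(\eta))-(1+O(\eta))\Big(1+\frac{s_*}{4w_*^2}\Big)\Big].$$

This is positive under (10) when $C$ is large enough. □

**Proof of Theorem 1.** For (a), it suffices to consider all continuous-time policies, because these include the $h$-policies. Let $\overline W=\max_iW_i$. Then

$$W_*^+\le\overline W\le W_*+\sum_{j\ne*}(W_j-W_*)^+,$$

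where the first inequality uses $w_0\ge0$. Apply Lemma 1 with $\tau=T\wedge t$ and sum over $j$. Since $\sum_i\alpha_i\le1$,

$$\mathrm E\overline W(T\wedge t)\le w_*+R\,\mathrm E\int_0^{T\wedge t}W_*^+(y)\,dy .$$

Integrate this against $e^{-t}dt$ on $(0,\infty)$. The left side becomes $\mathrm E[e^{-T}\overline W(T)]+\mathrm E\int_0^Te^{-t}\overline W\,dt$. Therefore

$$\mathrm E[e^{-T}\overline W(T)]\le w_*-(1-R)\,\mathrm E\int_0^Te^{-t}W_*^+\,dt .$$

This proves optimality when $R\le1$. The last expectation is positive whenever $\mathrm P(T>0)>0$, because $W_*$ is continuous and $w_*>0$. This gives uniqueness when $R<1$.

For (b), apply Lemma 2 with $J=\{j\}$. The choice of $i$ implies that $i\ge1$ and $\nu_j^2\le(1+\sigma_{\max}/\sigma_{\min})s_i$. So $L=1+\sigma_{\max}/\sigma_{\min}$ is admissible. □

**Proof of Theorem 2.** Regard a policy as a function of the centered observations. The law of $T$ and of the increments $W_i(t)-w_i$ then does not depend on $\mathbf w$. For $b'>b$, it follows that

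$$B^h(b'\mathbf u,s\mathbf v)\le B^h(b\mathbf u,s\mathbf v)+(b'-b)u_* .$$

So if stopping is optimal at $b$, it is optimal at $b'$. This proves the first assertion. (Ke et al. 2020 prove a similar star-shape property for parallel search.)

Put $z=\gamma b/\sqrt s$. Then $z_j=z$ for $j\in J$, and $z_j/z$ is a constant greater than $1$ for every other challenger. Also $\nu_j/w_*=O(1/z)$, so $e_j=O(z^{-2})$. Direct substitution gives

$$q_i\rho_j=\frac{\gamma g_i}{u_*\lambda_j}\cdot\frac{s\,\phi(z_j)}{2z}.$$

With $F=s\phi(z)/(2z)$, it follows that

$$R=\overline K\,F\,(1+O(z^{-2})). \tag{16}$$

Lemma 2 applies to the pair $(*,J)$ if $*\ne0$, and to each pair $(j,\{j\})$ with $j\in J\setminus\{0\}$. One fixed $L$ serves for all $s$. In particular, $v_*/(\lambda_j\lambda_l)<1$ for distinct challengers, because at most one of them has zero variance. For the best of these pairs, the left side of (10) is exactly $\underline KF$.

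Now take $z^2=\Lambda(s)+y$ with $y$ bounded. Then

$$\log z^2=\log2+\log\log s-\frac{\log\log s}{2\log s}+O(1/\log s),$$

and so

$$2\log F=2\log s-\log8\pi-z^2-\log z^2=-y+O(1/\log s).$$

For such $z$, the quantities $z^{-2}$, $\eta$ and $s_*/w_*^2$ are all $O(\varepsilon)$.

Let $C'$ be a large constant and let $s$ be large. If $y=2\log\overline K+C'\varepsilon$, then (16) gives $R\le1$, and stopping is optimal by Theorem 1(a). If $y=2\log\underline K-C'\varepsilon$, then (10) holds, and stopping is not optimal. Together with the first assertion, this proves (3). When $\lambda_j$ is constant on $J$, the definitions give $\underline K=\overline K$, which proves (4). □

**Proof of Theorem 3.** Let $s$ be large, with $s=h^{-1/2}$ if $h>0$, and put $\beta=\sqrt{2s\log s}$. We write states as (mean, variance). Give alternative 1 one of the states

$$x=(w_0+19\beta,\ 2s),\qquad x'=(w_0+25\beta,\ 98s),$$

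and give alternative 2 one of the states

$$y=(w_0+16\beta,\ 2s),\qquad y'=(w_0+10\beta,\ 98s).$$

Any further alternatives have state $(w_0,2s)$. Alternative 1 leads in all four combinations. The values of $z_2/\sqrt{2\log s}$ are as follows.

| | $y$ | $y'$ |
|---|---|---|
| $x$ | $3/2$ | $9/10$ |
| $x'$ | $9/10$ | $15/14$ |

For every other challenger, $z_j/\sqrt{2\log s}\ge5/2$.

At $(x,y)$ and $(x',y')$ we have $R=O(s^{1-(15/14)^2})$, which tends to $0$. By Theorem 1(a), implementing alternative 1 is the only optimal action at these two states.

At $(x,y')$ and $(x',y)$, the quantity $\max\{q_1,q_2\}\rho_2$ is of order $s^{0.19}/\sqrt{\log s}$, while $\eta\to0$ and $s_*/w_*^2\to0$. By Theorem 1(b), stopping is not optimal at either state.

Suppose that an index rule is optimal. It must implement alternative 1 at both $(x,y)$ and $(x',y')$. So the local action is to implement at both $x$ and $x'$, and in both states alternative 1 takes priority over alternatives $0,3,\dots,k$.

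If the index of $x$ is at least that of $x'$, then $x$ also takes priority over $y'$, and the rule stops at $(x,y')$. Otherwise $x'$ takes priority over $y$, and the rule stops at $(x',y)$. Either case contradicts optimality. □

## Section D: Extensions and Open Cases

This section records two special cases that the results already cover, and then their limits.

### D.1. Retirement Options and Sampling Costs

Theorems 1 and 2 allow $w_0>0$, and they allow the known alternative to be the leader. They therefore describe both the implementation boundary and the abandonment boundary when a retirement reward is available.

The constant in Theorem 1 is also uniform in $w_*$. The theorem thus covers the regime in which sampling costs, rather than discounting, make $w_*$ large. For $k=1$ and $\sigma_1=1$, the equation $q_1\rho_j=1$ reads $z^2=\log(s^3/w_*^2)-\log8\pi$. This matches the leading terms of the undiscounted expansion of Chernoff (1965).

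### D.2. Cases Not Covered

When challengers with unequal variances tie for the smallest $z_j$, we prove only the bounds (3), which need not coincide. We do not extend the small-$s$ relation $b_1(s)\sim s/\sqrt2$ to $k\ge2$. In discrete time, the expansion requires priors that are worth many more than $\log s$ replications, although Theorem 1(a) has no such restriction. Throughout, output variances are known and the sampling cost is the same for all alternatives.
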